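# Blind Identification of Variance-Dependent Sources: An Asymptotically Sharp Threshold for Generic Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many instantaneously mixed sources can be identified blindly with $N$ sensors when local covariances are not observable. The sources are Gaussian given their powers. The powers have an unknown joint law and are redrawn at every snapshot, so short-term cross-correlations cannot be averaged out. For generic mixtures, the limit is shown to be $(1+o(1))N^2/\sqrt2$ sources in the complex case and $(1+o(1))N^2/\sqrt{12}$ in the real case.

Specifically, fix $\epsilon>0$ and let $N$ be large. For under-determined mixtures with at most $1-\epsilon$ times this number of sources, fourth-order cumulants identify the mixing matrix globally, provided that it and the covariance matrix of the powers are generic. If the powers have a known bound, it can be estimated from $T$ independent snapshots at rate $T^{-1/2}$. With at least $1+\epsilon$ times this number, a generic mixing matrix cannot be estimated at that rate locally uniformly, for any bounded power law whose support has an interior point and keeps the local covariances nonsingular. If that law is also elliptical and bounded away from the coordinate hyperplanes, even the whole distribution of the data fails to identify the mixing matrix. Both directions rest on an asymptotic maximal rank theorem for products of rank-one forms. No efficient algorithm is claimed.

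**Index Terms**

Blind Source Separation, Under-determined Mixtures, Local Gaussian Model, Dependent Sources, Identifiability, Phase Transition.

## I. INTRODUCTION

We consider blind identification of an $N\times K$ mixing matrix from sources whose powers vary in time. When the powers stay constant over long frames, one can measure local covariances. These are non-negative combinations of $K$ rank-one matrices, and they support identification of up to about $N^2$ complex sources [1], [2].

Fu, Ma, Huang and Sidiropoulos [1] developed the convex geometry of this model and pointed out its practical weakness: within a finite frame, the sources are cross-correlated. They removed the resulting interference in the over-determined case, and asked whether it can be handled in the under-determined case. There they used an outlier-robust criterion, without a guarantee.

In this paper we study the strongest form of that interference. Each frame consists of one snapshot, so the cross terms are as large as the power terms. The powers may also depend on one another in an unknown way. This is the local Gaussian model of audio separation [3] without any smoothness of the powers, and it contains the correlated-energy models of [4] with conditionally Gaussian sources. How many sources can an array identify in this setting?

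Existing results cover neighboring questions. Any number of *independent* non-Gaussian sources is identifiable [5], and fourth-order methods handle quadratically many [6], [7]. These results use a diagonal structure that dependent powers destroy. Identifiability results for variance-dependent, sign-symmetric and mean-independent sources [8]–[11] assume an invertible mixing matrix. Work on centered Gaussian mixtures [12]–[14] faces the same symmetrization of moments that arises here, but treats finitely many covariance matrices. We are not aware of a published threshold for the under-determined problem with dependent powers.

**Contributions:** We determine the threshold, including its leading constant. Let $K_\star=N^2/\sqrt2$ for complex mixtures and $K_\star=N(N+1)/\sqrt{12}$ for real ones.

- For large $K\le(1-\epsilon)K_\star$, a generic mixing matrix with a generic power covariance is globally identifiable from fourth-order cumulants (Theorem 1).
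- For large $N$ and $K\ge(1+\epsilon)K_\star$, a generic mixing matrix cannot be estimated at the parametric rate from statistics of any order (Theorem 2). This holds for every bounded, full-dimensional power law with nonsingular local covariances. For elliptical laws inside the open orthant, identifiability itself fails.

Losing quasi-stationarity altogether therefore costs only a factor $\sqrt2$ in the number of complex sources, and $\sqrt3$ in the number of real ones.

The main tool is a maximal rank theorem for pairwise products of generic rank-one forms (Proposition 1). Its exact version is false: the products of eight generic quadrics in four variables span 34 dimensions, not 35 [15]. Independence of products was known for generic unstructured quadrics up to an unspecified multiple of $N^2$ [13], [14]. The constant $1/\sqrt2$ also appears in a dimension count for a different, antisymmetric map, which limits certain decomposition algorithms; constant fractions of that count are established in [16], [17]. Here it is a limit for all estimators.

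Our statements are asymptotic, and we do not compute how large $N$ must be.

## II. PRELIMINARIES

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Let $\mathcal V$ be the real space of $N\times N$ Hermitian matrices over $\mathbb F$, with $\langle X,Y\rangle=\mathrm{Tr}(XY)$. We identify $X$ with the form $X(u)=u^HXu$. Let $\mathbb S^K$ denote the real symmetric $K\times K$ matrices.

**Definition 1** The *product* $X\cdot Y$ is the quartic form $X(u)Y(u)$. The *symmetric tensor* $X\odot Y$ is $(X\otimes Y+Y\otimes X)/2$. For subspaces, both symbols denote spans. We write $\mathcal Q=\mathcal V\cdot\mathcal V$, and call the linear map $X\odot Y\mapsto X\cdot Y$ *multiplication*.

We use the following constants.

| $\mathbb F$ | $\kappa$ | $n=\dim\mathcal V$ | $q=\dim\mathcal Q$ |
|---|---|---|---|
| $\mathbb R$ | 3 | $\binom{N+1}2$ | $\binom{N+3}4$ |
| $\mathbb C$ | 2 | $N^2$ | $\binom{N+1}2^2$ |

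In both cases $q\sim n^2/(2\kappa)$ and $K_\star=n/\sqrt\kappa$.

**Definition 2** For $A=[a_1,\ldots,a_K]\in\mathbb F^{N\times K}$, let
$$h_k=a_ka_k^H,\qquad \mathcal L=\mathrm{span}\{h_1,\ldots,h_K\},\qquad \mathcal E_A=\mathcal L\cdot\mathcal L .$$
For an index set $B$, let $\mathcal L_B=\mathrm{span}\{h_k:k\in B\}$.

**Definition 3** A property is *generic* if it holds outside the zero set of a nonzero real polynomial.

The rank of a polynomial family at any one point is a lower bound on its generic rank. Generic ranks can be computed after complexification. Then $h_k$ becomes $\ell_k(x)^2$ in the real case and $\ell_k(x)\ell'_k(y)$ in the complex case, with arbitrary complex linear forms $\ell_k,\ell'_k$.

The following known lemmas will be needed.

**Lemma 1** (trisecant lemma [18, Prop. 2.6]) *If $K\le n-2N$ and $A$ is generic, every rank-one matrix in $\mathcal L$ is a multiple of some $h_k$.*

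**Lemma 2** ([19]) *The join of freely independent projections of traces $\alpha_1,\ldots,\alpha_j$ has trace $\min\{1,\alpha_1+\cdots+\alpha_j\}$.*

## III. SIGNAL MODEL AND CROSS-CORRELATIONS

We consider
$$x(t)=As(t)+v(t),\qquad t=1,\ldots,T, \tag{1}$$
under the following assumption.

(A1) The snapshots are i.i.d. For each $t$, a power vector $d(t)\ge0$ is drawn from an unknown law $\mu$ with mean $\bar d$ and covariance $W$. Given $d(t)$, the vectors $s(t)$ and $v(t)$ are independent, centered and Gaussian, with covariances $\mathrm{Diag}(d(t))$ and $\Sigma$. They are circular if $\mathbb F=\mathbb C$. The matrix $\Sigma\succeq0$ is fixed and may be unknown.

The local covariance $R(d)=\sum_kd_kh_k+\Sigma$ is never observed. The fourth-order cumulant is observable, and equals
$$\tfrac1\kappa\mathrm E|u^Hx|^4-(\mathrm E|u^Hx|^2)^2=\mathrm{var}\{u^HR(d)u\}=f(A,W)(u), \tag{2}$$
where
$$f(A,W)=\sum_{k,l}W_{kl}\,h_k\cdot h_l\in\mathcal E_A. \tag{3}$$

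The same form arises from the cross-correlated frames $R[m]=AC[m]A^H$ of [1]. Suppose that the law of $C[m]$ is invariant under separate sign changes of the sources, or phase changes if $\mathbb F=\mathbb C$. Then $\mathrm{var}\{u^HR[m]u\}=f(A,W)(u)$ with
$$W_{kl}=\mathrm{cov}\{C_{kk},C_{ll}\}+(\kappa-1)\mathbf 1_{k\ne l}\,\mathrm E|C_{kl}|^2 .$$
Theorem 1 concerns only (3), so it applies to that model too, without Gaussianity.

For comparison, suppose that two conditionally independent snapshots share each power vector. The cross-covariance of their outer products is $\sum W_{kl}h_k\otimes h_l$. If $W\succ0$, its range is $\mathcal L$, and Lemma 1 identifies up to $n-2N$ generic sources. With one snapshot, only the image of this tensor under multiplication is available.

## IV. IDENTIFIABILITY BELOW THE THRESHOLD

### A. A Maximal Rank Property

The space $\mathcal E_A$ has $\binom{K+1}2$ generators and lies in a space of dimension $q$. These numbers cross at $K\sim K_\star$. Outside a narrow window around that point, the count is exact.

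**Proposition 1** *For every $\epsilon\in(0,1)$ there is $N_0$ such that the following hold for $N\ge N_0$.*

*(a) Let $K\le(1-\epsilon)K_\star$, and let $\mathcal F\subseteq\mathcal Q$ be any fixed subspace of dimension at most $\epsilon^2n^2/10$. For generic $A$, the products $h_k\cdot h_l$, $k\le l$, are linearly independent modulo $\mathcal F$.*

*(b) Let $K\ge(1+\epsilon)K_\star$. For generic $A$, we have $\mathcal E_A=\mathcal Q$.*

The proof is in Appendix A. It first computes the rank up to $o(n^2)$ by an explicit construction, and then removes the error separately on each side.

### B. Cumulant Fitting Criterion and Identifiability

Proposition 1(a) determines $W$ when $A$ is known. The next result shows that $A$ need not be known.

**Theorem 1** *For every $\epsilon\in(0,1)$ there is $K_0$ with the following property. Let $K_0\le K\le(1-\epsilon)K_\star$, and let $(A,W)\in\mathbb F^{N\times K}\times\mathbb S^K$ be generic. If*
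$$f(A',W')=f(A,W)$$
*for any $(A',W')\in\mathbb F^{N\times K}\times\mathbb S^K$, then $A'$ equals $A$ up to permutation and scaling of columns, and $W'$ is the correspondingly permuted and scaled $W$. Moreover, the differential of $f$ at $(A,W)$ is injective modulo these scalings.*

The proof is in Appendix B. The competitor $(A',W')$ is arbitrary. The intuition is that a second solution would produce a family of mixing matrices along which $\mathcal E_A$ moves very little, whereas every motion of the columns moves $\mathcal E_A$ in many directions.

To obtain an estimator, normalize the columns of $A$ to unit norm. Let $\hat f$ be the sample version of the left side of (2), and let $\beta$ be a known bound on $\|W\|_F$.

**Cumulant Fitting Criterion:**
$$\min_{A',W'}\ \|\hat f-f(A',W')\|\quad\text{s.t.}\quad\|a'_k\|_2=1\ \ \forall k,\qquad\|W'\|_F\le\beta . \tag{4}$$

Errors are measured by $\mathrm{dist}(A,A')=\min_\pi\max_k\|h_k-h'_{\pi(k)}\|_F$, after normalization, where $\pi$ ranges over permutations.

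**Corollary 1** *Let $(A_0,W_0)$ satisfy the conclusions of Theorem 1. Under* (A1)*, with the powers and $\Sigma$ in fixed bounded sets, any solution of* (4) *satisfies $\mathrm{dist}(\hat A,A)=O_P(T^{-1/2})$, uniformly for $(A,W)$ near $(A_0,W_0)$.*

*Proof:* We have $\|f(\hat A,\hat W)-f(A,W)\|\le2\|\hat f-f(A,W)\|=O_P(T^{-1/2})$ uniformly. By compactness and uniqueness, every feasible pair whose image is close to $f(A_0,W_0)$ is close to $(A_0,W_0)$, up to permutation and phases. There the injective differential gives a Lipschitz inverse. ∎

Problem (4) is non-convex, and we make no claim about its complexity.

## V. LOSS OF IDENTIFIABILITY ABOVE THE THRESHOLD

One might hope that statistics of higher order carry identification past $K_\star$, as they do for independent sources. They do not, under the following assumption.

(A2) The support of $\mu$ is compact and has an interior point, and $R(d)\succ0$ on it.

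For a unitary $U\in\mathbb F^{K\times K}$, let
$$A_U=A\,\mathrm{Diag}(\bar d)^{1/2}\,U\,\mathrm{Diag}(\bar d)^{-1/2}. \tag{5}$$
This is the rotation ambiguity left by the long-term covariance $\mathrm E\{xx^H\}$.

**Theorem 2** *Let $N\ge2$. Suppose that the columns of $A$ are pairwise non-parallel and that $\mathcal E_A=\mathcal Q$. By Proposition 1, this holds for generic $A$ when $K\ge(1+\epsilon)K_\star$ and $N\ge N_0$. Assume* (A1)–(A2).

*(i) Suppose that $\mu$ is elliptical and supported in the open positive orthant. Then, for every $U$ sufficiently close to $I$, there is a power law $\mu_U$ such that $(A_U,\mu_U)$ and $(A,\mu)$ produce exactly the same distribution of the data.*

*(ii) For every $\mu$ satisfying* (A2)*, there are models $(A_T,\mu_T)$ with $A_T\to A$ and $d\mu_T/d\mu\to1$ uniformly, such that*
$$\sqrt T\,\mathrm{dist}(A_T,A)\to\infty,$$
*while the total variation distance between the laws of $T$ snapshots under $(A_T,\mu_T)$ and $(A,\mu)$ tends to zero. Hence no estimator attains the rate of Corollary 1 locally uniformly.*

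The proof is in Appendix C.

If $\Sigma\succ0$, part (ii) allows power laws that satisfy local dominance or the scattering condition of [1, (A4)]. The laws $\mu_T$ inherit these properties, because they have the same null sets as $\mu$. Thus those conditions, which identify $A$ from exact local covariances, do not restore the parametric rate for single noisy snapshots under (A2).

## VI. CONCLUSION

We determined, to first order, how many conditionally Gaussian sources with dependent powers can be identified from single snapshots. For generic mixtures the threshold is $N^2/\sqrt2$ in the complex case and $N^2/\sqrt{12}$ in the real case. Below it, fourth-order cumulants suffice when the power covariance is generic. Above it, under (A2), no statistic gives the parametric rate. The width of the transition window, identifiability for prescribed non-generic power covariances, and efficient algorithms near the threshold are not settled here.

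## APPENDIX A

### PROOF OF PROPOSITION 1

Let $\mathsf r(N,K)$ be the generic dimension of $\mathcal E_A$.

*Step 1:* Consider $(\mathbb C^m)^{\otimes4}$, and call its four factors *legs*. Color the six pairs of legs, or *edges*, by the matchings
$$\{12,34\},\qquad\{14,23\},\qquad\{13,24\}.$$
Fix $\delta\in(0,1)$ and $\gamma>0$. We claim that for some $m$ there are subspaces $L_e\subseteq\mathbb C^m\otimes\mathbb C^m$, one per edge, with two properties. Each is spanned by at most $(\delta+\gamma)m^2$ product vectors. Also, the sum of the first $\kappa$ of
$$L_{12}\otimes L_{34},\qquad L_{14}\otimes L_{23},\qquad L_{13}\otimes L_{24} \tag{6}$$
has dimension at least $(\min\{1,\kappa\delta^2\}-\gamma)m^4$. The construction borrows the non-commutative central limit method of [20] and the use of overlapping tensor legs from [21].

Let $G$ be the free product of three copies of $\mathbb Z_2^\nu$. The copy of color $c$ has generators $g_{c,1},\ldots,g_{c,\nu}$. A free product of finite groups is residually finite. So $G$ has a finite quotient in which no nontrivial element of word length at most $\nu$ becomes trivial. Let $m$ be its order, and let it act on each leg by the regular representation. For an edge $e=ij$ of color $c$, define the Hermitian matrix
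$$X_e=\nu^{-1/2}\sum_{z=1}^{\nu}g_{c,z}^{(i)}\,g_{c,z}^{(j)},$$
where superscripts indicate legs.

Fix $t$ and let $\nu\to\infty$. The normalized trace of $X_{e_1}\cdots X_{e_t}$ is $\nu^{-t/2}$ times the number of label sequences $(z_1,\ldots,z_t)$ that give a trivial word on every leg. The edges through one leg have different colors. Hence each edge-label pair must occur an even number of times. Only sequences in which each occurs exactly twice contribute in the limit.

A word in which each generator present occurs twice is trivial exactly when no two pairs of different colors cross. Indeed, if two such pairs cross, deleting all other generators leaves $gg'gg'\ne1$. If none cross, a shortest pair encloses only letters of its own color and can be cancelled.

Two edges of different colors always share a leg. The limiting trace therefore counts the pairings of $\{1,\ldots,t\}$ that match equal edges and have no crossing between different colors.

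The same count is the limit for normalized sums of $\nu$ generators in the free product of three copies of $\mathbb Z_2^{2\nu}$, with separate generators for each edge. In that model different colors are exactly free. So the $X_e$ converge in moments to three free families, each a pair of commuting independent standard Gaussian variables.

Choose a continuous $\phi:\mathbb R\to[0,1]$ that is positive exactly on an open half-line of Gaussian measure $\delta$. Let $L_e$ be the range of $\phi(X_e)$ on its two legs. Its dimension is $(\delta+o(1))m^2$. The generators of one color have a common eigenbasis, so $L_e$ is spanned by product vectors.

The required sum of spaces in (6) is the range of
$$S=\sum_{\{e,e'\}}\phi(X_e)\phi(X_{e'}),$$
where the sum runs over the first $\kappa$ matchings. Approximating $\phi$ by polynomials in Gaussian $L^t$ norms and using Hölder's inequality shows that $S$ converges in distribution. Its limit is a sum of $\kappa$ free positive elements, each with a support projection of trace $\delta^2$. By Lemma 2, the limit law has mass $\min\{1,\kappa\delta^2\}$ on $(0,\infty)$. The portmanteau theorem now proves the claim.

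*Step 2:* We show that, uniformly for $K\le n$,
$$\mathsf r(N,K)\ge\min\{K^2/2,\ q\}-o(n^2). \tag{7}$$
Work in the complexification. Keep $m$ from Step 1 fixed, and form $M=\lfloor N/m\rfloor$ blocks of $m$ variables. Put $k=\lfloor(\delta+\gamma)m^2\rfloor$.

In the real case, take $\binom{m+1}2$ squares spanning the quadrics of each block. For each pair of blocks, take $k$ further squares $(\alpha+\beta)^2$, where $\alpha$ and $\beta$ are generic linear forms in the two blocks. The span of all these squares contains each $\alpha\beta$. For any four distinct blocks, the products contain a sum of the type (6). By genericity, its dimension is at least that found in Step 1. Different quadruples of blocks use disjoint monomials, and $\binom M4m^4\sim q$.

In the complex case, split both $x$ and $y$ into blocks. Take $k$ generic products $\alpha(x)\beta(y)$ for each $x$-block and each $y$-block. Use two $x$-blocks as legs $1,3$ and two $y$-blocks as legs $2,4$. This gives the first two spaces in (6), and $\binom M2^2m^4\sim q$.

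In both cases at most $(\delta+\gamma+o(1))n$ sources give rank at least $(\min\{1,\kappa\delta^2\}-\gamma-o(1))q$. Since $\delta,\gamma$ are arbitrary and $\mathsf r$ is nondecreasing in $K$, (7) follows.

*Step 3:* We prove (a) by an argument of weak-saturation type; cf. [22]. It suffices to take $K=\lfloor(1-\epsilon)K_\star\rfloor$. Suppose that the products are generically dependent modulo $\mathcal F$.

The forms $|a^Hu|^4$ span $\mathcal Q$, and $K+\dim\mathcal F\le q$. So the $K$ generic squares $h_k\cdot h_k$ are independent modulo $\mathcal F$, and a dependency must involve an off-diagonal product. Generic ranks of subfamilies are invariant under relabeling. Hence, generically, $h_{K-1}\cdot h_K$ lies in the span of $\mathcal F$ and the other products.

Now take $K'=\lfloor K_\star\rfloor$ generic columns. Apply the last statement to $(a_1,\ldots,a_{K-2},a_i,a_j)$ for all $K<i<j\le K'$. Each such $h_i\cdot h_j$ lies in the span of $\mathcal F$, the squares, and the products having an index at most $K-2$. Therefore
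$$\mathsf r(N,K')\le\binom{K'+1}2-\binom{K'-K}2+\frac{\epsilon^2n^2}{10}.$$
Since $\binom{K'-K}2\sim\epsilon^2n^2/(2\kappa)\ge\epsilon^2n^2/6$, this contradicts (7) for large $N$.

*Step 4:* We prove (b) by restriction to a subspace, in the spirit of Green's theorem [23]. Let $w=\lfloor\epsilon N/3\rfloor$ and $N'=N+w$. Then $K$ exceeds the value of $K_\star$ for $N'$ sensors.

Take $K$ generic sources on $N'$ sensors, and let $\mathcal C$ be the annihilator of the complexified $\mathcal E_A$. By (7), $\dim\mathcal C=o(N^4)$. In the real case $\mathcal C\subseteq\mathrm{Sym}^4\mathbb C^{N'}$. We claim that $\mathcal C\cap\mathrm{Sym}^4U=0$ for some $N$-dimensional subspace $U$.

Otherwise, the subspaces of dimension $\dim\mathcal C$ that meet every $\mathrm{Sym}^4U$ form a nonempty, closed, $GL_{N'}$-invariant subset of a Grassmannian. By Borel's fixed point theorem, one of them is invariant under upper triangular matrices. It is spanned by monomials in the basis vectors, and is closed under replacing $e_j$ by $e_i$ for $i<j$. Taking $U=\mathrm{span}\{e_{w+1},\ldots,e_{N'}\}$ shows that it contains a monomial in these vectors. It then contains all quartic monomials in $e_1,\ldots,e_w$. There are at least $w^4/24$ of them, a contradiction.

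The claim says that restriction to $U$ maps $\mathcal E_A$ onto all quartics on $U$. The restricted linear forms give an $N$-sensor example with full rank, which proves (b).

The complex case is identical, with $\mathrm{Sym}^2U\otimes\mathrm{Sym}^2U'$ and the group $GL_{N'}\times GL_{N'}$. ∎

## APPENDIX B

### PROOF OF THEOREM 1

We may assume $\epsilon\le1/2$.

*Step 1:* It suffices to treat large $N$ with $K\ge n/4$. Indeed, let $N_1\le N$ be the least number of sensors for which $K\le(1-\epsilon)K_\star$. For large $K$, the pair $(N_1,K)$ is in that range. Apply the result to the rows $\{1,\ldots,N_1-1,i\}$ for each $i\ge N_1$. On the common rows, generic columns are nonzero and pairwise non-parallel. So the permutations and scalings obtained for different $i$ agree. The same gluing applies to infinitesimal perturbations.

From now on, normalize the columns and regard $A$ as a point of $\mathcal P^K$, where $\mathcal P=\{aa^H:\|a\|_2=1\}$. Put
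$$b=\lfloor N^{6/5}\rfloor,\qquad p=\lfloor N/10\rfloor .$$

*Step 2:* For a set $B$ of $b$ generic columns, multiplication is injective on $\mathcal L_B\odot\mathcal V$. One example suffices, so draw $b$ independent uniform unit vectors. With probability tending to one,
$$\max_{k\ne l}|a_k^Ha_l|\le N^{-2/5},\qquad\Big\|\sum_kh_k\Big\|=O(N^{1/5}),\qquad[\langle h_k,h_l\rangle]\succeq I/2. \tag{8}$$
The first two bounds are standard. For the third, write the Gram matrix as $(1-1/N)I+\mathbf 1\mathbf 1^T/N+\Gamma$. Here $\Gamma$ has zero diagonal and entries $\langle h_k-I/N,h_l-I/N\rangle$. The matrix $h_k-I/N$ is isotropic among traceless matrices, and $\mathrm E\,\Gamma_{12}^4=O(N^{-4})$. Counting closed walks gives
$$\mathrm E\,\mathrm{Tr}\,\Gamma^4\le b^4(n-1)^{-3}+O(b^3N^{-4})=o(1).$$

View $Z\in\mathcal L_B\odot\mathcal V$ as a symmetric operator on $\mathcal V$, and let $P$ project onto $\mathcal L_B$. Then $Z$ is the symmetric part of $(2I-P)ZP$, whose squared Frobenius norm is at most $2\|Z\|_F^2$. By (8), we can thus write $Z=\sum_kh_k\odot Y_k$ with $\sum_k\|Y_k\|_F^2\le4\|Z\|_F^2$.

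The Frobenius inner product of symmetrized coefficient tensors, multiplied by $2\kappa$, is
$$\langle X\cdot Y,X'\cdot Y'\rangle=\langle X,X'\rangle\langle Y,Y'\rangle+\langle X,Y'\rangle\langle Y,X'\rangle+2(\kappa-1)\,\mathrm{Re}\,\mathrm{Tr}(XX'YY').$$
Consequently,
$$\Big\|\sum_kh_k\cdot Y_k\Big\|^2=2\|Z\|_F^2+2(\kappa-1)\,\mathrm{Re}\sum_{k,l}(a_k^Ha_l)(a_l^HY_kY_la_k).$$
The terms with $k=l$ are non-negative. The others have total absolute value at most
$$N^{-2/5}\sum_{k,l}\|Y_ka_l\|_2^2=O(N^{-1/5})\|Z\|_F^2 .$$
This proves injectivity.

*Step 3:* Let $\mathcal T_k=\{a_ky^H+ya_k^H:y\in\mathbb F^N\}$. The following properties are generic.

(G1) The $h_k$ are independent, and multiplication is injective on $\mathcal L\odot\mathcal L+\mathcal L_B\odot\mathcal V$ whenever $|B|\le b$.

(G2) $\mathcal L\cap\sum_{k\in S}\mathcal T_k=\mathcal L_S$ whenever $|S|\le p$.

(G3) Any $N$ columns are independent, the conclusion of Lemma 1 holds, and the products remain independent when one generic column is appended.

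For (G1), fix the columns in $B$ as in Step 2. Then apply Proposition 1(a) to the other columns with $\mathcal F=\mathcal L_B\cdot\mathcal V$, whose dimension is at most $bn=o(n^2)$.

For (G2), the sum of the $\mathcal T_k$ has dimension at most $n/5$, and $K\le0.71n$. Rank-one matrices span $\mathcal V$, so the remaining generic $h_l$ are independent modulo this sum.

The last part of (G3) is Proposition 1(a) with $\epsilon/2$.

Let $\mathcal G\subseteq\mathcal P^K$ be an open dense semialgebraic set on which (G1)–(G3) hold.

*Step 4:* Fix $A\in\mathcal G$. A *velocity* is a tangent vector $\xi=(\dot h_1,\ldots,\dot h_K)$ to $\mathcal P^K$. Each $\dot h_k$ is a traceless element of $\mathcal T_k$. By (G2), it is determined by its class in $\bar{\mathcal T}_k=(\mathcal T_k+\mathcal L)/\mathcal L$, a space of dimension at most $2N$. Define
$$\Delta_\xi:\mathbb R^K\to\mathcal V/\mathcal L,\quad e_k\mapsto\dot h_k,\qquad\qquad\Phi_\xi:\mathbb S^K\to\mathcal Q/\mathcal E_A,\quad W\mapsto2\sum_{k,l}W_{kl}\,\dot h_k\cdot h_l,$$
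and let $\rho(\xi)=\mathrm{rank}\,\Delta_\xi$. These maps describe the motion of $\mathcal L$ and of $\mathcal E_A$. They have the following properties.

(i) If $\xi$ moves $s$ columns, then $\rho(\xi)\ge\min\{s,p\}/2$.

(ii) A $t$-dimensional linear space of velocities contains a $\xi$ with $\rho(\xi)\ge t/(20N)$.

(iii) $\mathrm{rank}\,\Phi_\xi\ge b\min\{\rho(\xi),b\}/2$.

(iv) If $\xi$ leaves $r\le b$ given columns fixed, then $\mathrm{rank}\,\Phi_\xi\ge r\rho(\xi)$.

To prove (i) and (ii), we first show that for any subspace $\mathcal I\subseteq\mathcal V/\mathcal L$ and $|S|\le p$,
$$\sum_{k\in S}\dim(\mathcal I\cap\bar{\mathcal T}_k)\le2\dim\mathcal I. \tag{9}$$
Change coordinates so that the columns in $S$ are coordinate vectors. By (G2), $\sum_{k\in S}\bar{\mathcal T}_k$ is identified with the zero-diagonal Hermitian matrices supported on the corresponding rows and columns. Each entry belongs to at most two of the $\bar{\mathcal T}_k$, so their orthogonal projectors sum to at most $2I$. Taking the trace against the projector onto $\mathcal I\cap\sum_{k\in S}\bar{\mathcal T}_k$ gives (9). Property (i) is the case $\mathcal I=\mathrm{im}\,\Delta_\xi$.

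For (ii), take $\xi$ of maximal rank $\rho$ in the space, and let $\mathcal I=\mathrm{im}\,\Delta_\xi$. By maximality, every $\xi'$ in the space satisfies $\Delta_{\xi'}(\ker\Delta_\xi)\subseteq\mathcal I$. Choose $\rho$ columns whose images under $\Delta_\xi$ span $\mathcal I$. If $\xi'$ vanishes on these columns, then $\Delta_{\xi'}e_k\in\mathcal I\cap\bar{\mathcal T}_k$ for all $k$. Splitting the columns into groups of size at most $p$ and using (9),
$$t\le2N\rho+2\rho\lceil K/p\rceil\le20N\rho .$$

For (iii) and (iv), suppose that $\sum W_{kl}\dot h_k\odot h_l\in\mathcal L_B\odot\mathcal V$ with $|B|\le b$. By (G1), $\Phi_\xi(W)=0$ exactly when this tensor lies in $\mathcal L\odot\mathcal L$, that is, when $\Delta_\xi W=0$.

To obtain (iii), choose $B$ of size $b$ on which $\Delta_\xi$ has rank $\rho'=\min\{\rho(\xi),b\}$. On symmetric $W$ supported on $B\times B$, the map $W\mapsto\Delta_\xi W$ has rank $b\rho'-\binom{\rho'}2\ge b\rho'/2$.

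To obtain (iv), let $B$ consist of the $r$ fixed columns. On symmetric $W$ supported on $(B^c\times B)\cup(B\times B^c)$, that map has rank $r\rho(\xi)$.

*Step 5:* We deduce the key estimate:
$$\text{every linear space of velocities of dimension }t\ge1\text{ contains a }\xi\text{ with }\mathrm{rank}\,\Phi_\xi>2t. \tag{10}$$
If $t<b^2/4$, Properties (ii) and (iii) give a $\xi$ with
$$\mathrm{rank}\,\Phi_\xi\ge\min\{bt/(40N),\ b^2/2\}>2t.$$
If $t\ge b^2/4$, require that $100N$ chosen columns stay fixed. This lowers the dimension by at most $200N^2\le t/2$. Properties (ii) and (iv) then give $\mathrm{rank}\,\Phi_\xi\ge100N\cdot t/(40N)>2t$.

We will combine (10) with a simple observation. Let $A_s$ be a smooth curve in $\mathcal G$ with initial velocity $\xi$. Then
$$\dim\mathcal E_{A_0}-\dim(\mathcal E_{A_0}\cap\mathcal E_{A_s})\le c\ \text{ for all small }s\quad\Longrightarrow\quad\mathrm{rank}\,\Phi_\xi\le c. \tag{11}$$
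Indeed, the map $W\mapsto s^{-1}f(A_s,W)\bmod\mathcal E_{A_0}$ has rank at most $c$ and converges to $\Phi_\xi$.

*Step 6:* We show that there is no smooth map $(A,W)\mapsto(A',W')$, from a nonempty open subset of $\mathcal G\times\mathbb S^K$ to $\mathcal G\times\mathbb S^K$, that preserves $f$ and for which $A'$ is never a permutation of $A$.

Suppose there is one. Shrink its domain so that $\partial A'/\partial W$ has constant rank $t$. Differentiating $f(A,W)=f(A',W')$ along the kernel of $\partial A'/\partial W$ gives
$$\dim\mathcal E_A-\dim(\mathcal E_A\cap\mathcal E_{A'})\le t. \tag{12}$$

Suppose first that $t\ge1$. Fix $A$ and vary $W$. Then $A'$ ranges over a $t$-dimensional manifold. By (12), the spaces $\mathcal E_{A'}$ at any two of its points meet in codimension at most $2t$. By (11), every tangent vector of this manifold has $\mathrm{rank}\,\Phi_\xi\le2t$. This contradicts (10).

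Hence $t=0$. Locally $A'$ is a function of $A$ alone, and $\mathcal E_{A'}=\mathcal E_A$. Shrink the domain to a product of connected sets on which each $\partial h'_j/\partial h_k$ vanishes everywhere or nowhere. Let $S_k$ be the set of $j$ for which it does not vanish.

Moving only the $k$-th column of $A$ changes just $K$ generators of $\mathcal E_A$. By (11), the induced velocity $\xi'$ of $A'$ has $\mathrm{rank}\,\Phi_{\xi'}\le K$. Since $b^2/2>K$, Property (iii) gives $\rho(\xi')\le2K/b=O(N^{4/5})$. By Property (i), $\xi'$ moves $O(N^{4/5})$ columns. A generic motion of the $k$-th column moves all columns in $S_k$, so $|S_k|=O(N^{4/5})$.

By averaging, some $h'_j$ depends only on a set $B$ of at most $N$ columns of $A$. Expand $h'_j\cdot h'_j\in\mathcal E_A$ in the products $h_k\cdot h_l$. Replacing a column outside $B$ by a nearby generic one does not change $h'_j$. By (G3), the expansion cannot involve that column. Thus
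$$h'_j\cdot h'_j\in\mathcal L_B\cdot\mathcal L_B .$$

Complete the forms $a_k^Hu$, $k\in B$, to a coordinate system. The form $|a_j'^Hu|^4$ depends only on the moduli of the coordinates in $B$. Its zero hyperplane is therefore invariant under every coordinate sign change, and must be $\{a_k^Hu=0\}$ for some $k\in B$. So $h'_j=h_k$.

For every $i$ we now have $h_k\cdot h'_i\in\mathcal E_{A'}=\mathcal E_A$. By (G1), $h_k\odot h'_i\in\mathcal L\odot\mathcal L$, and so $h'_i\in\mathcal L$. The $h'_i$ are distinct, so Lemma 1 shows that $A'$ is a permutation of $A$. This is a contradiction.

*Step 7:* Suppose that the differential of $f$ is not generically injective. Near a point of maximal rank, the constant rank theorem gives a small translation along the fibers of $f$. It changes $A$, because $W\mapsto f(A,W)$ is injective. It is also too small to permute the columns. This contradicts Step 6.

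Let $\Theta=\mathcal P^K\times\mathbb S^K$. Let $\Theta_0$ be the set where $A\in\mathcal G$ and the differential is injective. We use standard facts about semialgebraic dimension and choice [24].

The set $f(\Theta\setminus\Theta_0)$ has dimension less than $\dim\Theta$. So does its preimage in $\Theta_0$, where $f$ has finite fibers. Hence every competitor of a generic pair lies in $\Theta_0$.

Consider the pairs that have a competitor in $\Theta_0$ whose mixing matrix is not a permutation of their own. If this set had an interior point, semialgebraic choice would select such a competitor smoothly on a smaller open set. Step 6 excludes this, so the set has lower dimension.

Finally, (G1) determines $W'$ from $A'$. ∎

## APPENDIX C

### PROOF OF THEOREM 2

*Step 1:* To prove (i), write $d=\bar d+W^{1/2}z$, where $z$ is bounded, rotation invariant and has identity covariance. By (A2), $W\succ0$.

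The linear map $f(A,\cdot)$ is onto $\mathcal Q$. So for $U$ near $I$ there is $W_U$ with $f(A_U,W_U)=f(A,W)$, and $W_U\to W$ as $U\to I$. Let $\mu_U$ be the law of $\bar d+W_U^{1/2}z$. It is supported in the open orthant for $U$ near $I$.

By (5), both models have the same mean local covariance $\bar R$. For each $u$, rotation invariance shows that in both models $u^HRu$ has the law of
$$u^H\bar Ru+\sqrt{f(A,W)(u)}\;z_1 .$$
The characteristic function of $x$ is $\mathrm E\exp(-c\,u^HRu)$, where $c=1/2$ in the real case and $c=1/4$ in the complex case. It is therefore the same in both models.

*Step 2:* For (ii) we use the efficient score method [25], which was applied to variance-dependent sources in [9].

Let $U_s$ rotate the first two coordinates by the angle $s$, and put $A_s=A_{U_s}$. Since the columns are pairwise non-parallel, $\mathrm{dist}(A_s,A)\ge c_0|s|$ for small $s$ and some $c_0>0$. Let $R_s(d)$ be the corresponding local covariance, and let $\varphi_R$ be the centered Gaussian density with covariance $R$. Define
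$$\sigma(x)=\mathrm E\big\{\partial_s\log\varphi_{R_s(d)}(x)\big|_{s=0}\ \big|\ x\big\}.$$

For a bounded function $g$ with $\int g\,d\mu=0$, let $p_s$ be the density of $x$ under $(A_s,(1-sg)\mu)$. By (A2), the joint law of $(d,x)$ is differentiable in quadratic mean. This property passes to the marginal, whose score is the conditional expectation of the joint score [25, Appendix A.5]. Hence
$$\int(\sqrt{p_s}-\sqrt{p_0})^2=\frac{s^2}4\big\|\sigma-\mathrm E\{g(d)|x\}\big\|_{L^2(p_0)}^2+o(s^2). \tag{13}$$

*Step 3:* We show that the infimum over $g$ of the norm in (13) is zero. Let $\psi$ be the residual of $\sigma$ after orthogonal projection onto the closure of the functions $\mathrm E\{g(d)|x\}$. Then $\psi$ is a function of $xx^H$, and $\mathrm E\{\psi(x)|d\}=0$ for $\mu$-almost every $d$.

Let $R_0=R(d_0)$, where $d_0$ is interior to the support of $\mu$. Then $p_0\ge c_1\varphi_{0.9R_0}$ for some $c_1>0$. By the Cauchy–Schwarz inequality, $\int|\psi|\varphi_R<\infty$ for $0\prec R\prec1.8R_0$. So $\Psi(R)=\int\psi\varphi_R$ is real analytic near $R_0$. By continuity, it vanishes near $R_0$ on the affine space $R_0+\mathcal L$.

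Differentiating $\varphi_R$ in the directions $X_1,\ldots,X_j$ multiplies its Fourier transform by $(-c)^jX_1(u)\cdots X_j(u)$. The $j$-th derivative of $\Psi$ at $R_0$ is therefore a linear function of this product of forms. It vanishes on the $j$-fold product space $\mathcal L^j$.

By assumption $\mathcal L^2=\mathcal V^2$. If $\mathcal L^j=\mathcal V^j$ for some $j\ge2$, then
$$\mathcal V^{j+1}=\mathcal V\cdot\mathcal L^j\subseteq\mathcal V^2\cdot\mathcal L^{j-1}=\mathcal L^{j+1}.$$
So all derivatives of $\Psi$ of order at least two vanish at $R_0$. Near $R_0$ we thus have $\Psi(R)=\langle X,R\rangle+c_2$ for some $X\in\mathcal V$ and some constant $c_2$.

The statistic $xx^H$ is complete for the Gaussian family with $R$ in an open set. It follows that $\psi(x)=x^HXx+c_2$ almost everywhere. Therefore
$$\|\psi\|_{L^2(p_0)}^2=\mathrm E\{\psi\sigma\}=\partial_s\Big\langle X,\int R_s(d)\,d\mu\Big\rangle\Big|_{s=0}=0,$$
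because (5) preserves the mean local covariance.

*Step 4:* For each integer $j\ge1$, choose a bounded $g_j$ for which the norm in (13) is at most $j^{-2}$. Put $s=j/\sqrt T$. For all sufficiently large $T$,
$$T\int(\sqrt{p_s}-\sqrt{p_0})^2\le j^{-2}.$$
The total variation distance between the laws of $T$ snapshots is then at most $1/j$, while $\sqrt T\,\mathrm{dist}(A_s,A)\ge c_0j$.

Let $j\to\infty$ slowly enough with $T$ that these bounds hold and that $s(1+\|g_j\|_\infty)\to0$. This gives the models $(A_T,\mu_T)$. An estimator with error $O_P(T^{-1/2})$ under both sequences of models would distinguish them with probability tending to one, which is impossible. ∎
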